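# On how representative trading limits can make prices in prediction markets with many outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carvalho (2017) showed that a per-round trading limit drives a binary prediction market to the median belief of its myopic, risk-neutral traders, and asked what happens with more outcomes. We determine how much of this guarantee a limit can preserve. Consider a market over $m$ outcomes that opens at uniform prices and uses a convex limit that depends only on the posted prices and treats outcomes symmetrically. For $m\ge 4^6$ and at least $m^3$ traders, we prove that the price of some event can stay forever below its median belief by a factor of $\log_4 m-\log_4\log_4 m-2$. We then construct a tiered limit which, with enough liquidity and a small price reset between rounds, keeps this factor at most $\log_4 m+12$ for all events after finitely many rounds. The best factor for such markets is therefore $(1+o(1))\log_4 m$.

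*Keywords:* Prediction markets; Market scoring rules; Trading limits; Lower bounds

## 1. Introduction

We study how well the prices in a prediction market can summarize the beliefs of a crowd. Such a market offers one contract for each possible outcome, paying one unit of money if that outcome occurs. Agents trade these contracts with an automated market maker, usually the logarithmic market scoring rule (LMSR) [1], and the final prices are read as a forecast.

LMSR has bounded loss and is easy to compute, but its final prices may reflect only the wealthiest or most active agents. Carvalho [2] proposed a remedy: divide trading into rounds and limit the position that each agent may take in a round. With two outcomes and myopic, risk-neutral agents, the price then reaches a median belief in finitely many rounds.

Carvalho left the case of $m>2$ outcomes open, observing that the median beliefs need not form a probability vector. This rules out exact agreement with the medians, but it leaves room for approximate agreement. Call a price vector *$D$-representative* if there is no event, *i.e.*, no set of outcomes, that a strict majority values at more than $D$ times its price. With two outcomes, the 1-representative prices are exactly the medians. For every $m$, the average belief is 2-representative by Markov's inequality. One might thus hope that a well-chosen limit achieves a constant $D$.

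There is much to choose from. A designer can limit the holdings of each contract, the money at risk, the variance of a position, or any other convex measure of its size. The limit can also vary with the prices.

We show that all such limits fail to achieve a constant, provided that they treat outcomes symmetrically and follow the same rule in every round. In a large population, the market can remain at its uniform opening prices while an event is underpriced by a factor of about $\log_4 m$. Near unanimity does not help: 99% of the agents can be 99% sure of an event whose price is $O(1/\log m)$. The other agents in these examples simply hold the uniform belief.

We also show that the lower bound is tight, including its leading constant. Limits on contracts or on money at risk can be off by a factor of $m/2$. Our construction reduces this to $\log_4 m+12$ by splitting each agent's allowance into accounts with different variance limits.

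To summarize, we extend Carvalho's model to general convex limits (Section 3), prove the lower bound (Section 4), and give a participation structure that matches it up to an additive $O(\log\log m)$ (Section 5). That structure at most doubles the usual bound on the market maker's loss (Section 6).

## 2. Related work

The closest work is Carvalho's [2], from which we take the rounds, the behavioral assumptions, and the option of resetting prices between rounds. Manski [3] bounded the gap between the price and the mean belief in binary markets with risk-neutral, budget-limited agents. For many outcomes, Eisenberg and Gale [4] characterized the equilibrium of budget-limited bettors. Fortnow and Sami [5] and Devanur et al. [6] studied how budgets affect trades with a market maker, and Sethi and Vaughan [7] proved price convergence for risk-averse agents in binary markets. These papers analyze a given restraint on trading. We optimize over the restraint, and we know of no earlier lower bound on representativeness that covers all symmetric convex limits.

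Garg et al. [8] studied a related voting procedure in which agents move a proposal within a norm ball. They proved convergence for particular pairs of norms and utility functions. Worst-case ratios like ours are called *distortion* in voting theory [9]. In that literature, the harmonic rule of Boutilier et al. [10] spreads each voter's weight over all scales of a ranking, an idea that our tiers also use. Ebadian et al. [11] proved a tight $\Theta(\log m)$ bound for proportional fairness. Their obstacle is that the rule sees only rankings, whereas trades in our model can reveal cardinal information.

We borrow three further tools. The lower bound uses the fact that optimal choices are subgradients of a convex function, as is standard in mechanism design [12]. Our accounts are translates of the $\chi^2$-balls used in robust optimization [13]. Our price reset is the fixed-share update of Herbster and Warmuth [14].

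## 3. Modeling markets with many outcomes

Let $[m]=\{1,\dots,m\}$ be the set of outcomes. For $x\in\mathbb R^m$ and $A\subseteq[m]$, write $x(A)=\sum_{j\in A}x_j$. Let $\mathbf 1_A$ be the indicator vector of $A$, and let $u$ be the uniform distribution.

Each of $n$ agents has a fixed belief $f_i$, which is a probability vector. The median belief $\tilde f(A)$ is the $\lceil n/2\rceil$-th smallest of $f_1(A),\dots,f_n(A)$. Prices are strictly positive probability vectors. Thus $p$ is $D$-representative exactly when
$$\tilde f(A)\le D\,p(A)\qquad\text{for all }A\subseteq[m].$$
All proofs are in the appendices.

### 3.1. The market maker

At prices $p$, LMSR with liquidity $b>0$ sells a bundle $x\in\mathbb R^m$ for $C(p,x)$ and moves its prices to $Q(p,x)$, where
$$C(p,x)=b\ln\sum_j p_je^{x_j/b},\qquad Q(p,x)_j=\frac{p_je^{x_j/b}}{\sum_kp_ke^{x_k/b}}.\tag{1}$$
Negative entries are short sales. The total cost and the resulting prices depend only on the sum of the trades. Adding a constant to all entries of a bundle does not affect the prices.

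### 3.2. Trading under a limit

A *trading limit* is a compact convex set $K\subset\mathbb R^m$ containing $0$. Each agent's net purchase $x_i$ during a round must lie in $K$. As in [2], agents are myopic and risk neutral, and a round ends when nobody has a profitable trade left. We count rounds and do not count the trades within them.

Suppose that a round opens at $p$ and the current prices are $p'=Q(p,\sum_ix_i)$. By changing position to $z$, agent $i$ expects to gain $f_i\cdot(z-x_i)-C(p',z-x_i)$. This is concave in $z$, with gradient $f_i-p'$ at $z=x_i$. The round is therefore over exactly when
$$x_i\in\arg\max_{z\in K}\,(f_i-p')\cdot z\qquad\text{for every }i.\tag{2}$$

**Proposition 1.** *Positions satisfying (2) exist, and they all give the same closing prices $p'$.*

The proof is in Appendix A.

### 3.3. Participation structures

A *participation structure* consists of a liquidity $b$, a limit $K(p)$ for each opening price vector $p$, and a reset map that turns the closing prices of one round into the opening prices of the next. These may depend on $m$ and $n$, but they are the same in every round. The market opens at $p^{(0)}=u$, and $p^{(t)}$ denotes the prices posted after round $t$ and its reset.

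The structure is *neutral* if the limit and the reset commute with relabelings of the outcomes. Its *distortion* is the infimum of the numbers $D$ such that, for all beliefs, $p^{(t)}$ is $D$-representative for all sufficiently large $t$. Theorem 1 of [2] gives distortion 1 when $m=2$, $K=\{(z,0):|z|\le y\}$, and prices are not reset.

### 3.4. Numerical examples

The direct extension of that limit is $K=[-y,y]^m$. Take three agents. The first is certain of outcome 1, the second is certain of outcome 2, and the third has belief $u$. The positions
$$y(1,-1,-1,\dots,-1),\qquad y(-1,1,-1,\dots,-1),\qquad y(-1,-1,1,\dots,1)$$
sum to a constant vector and satisfy (2) with $p'=u$. The event $\{1,2\}$ has median belief 1, yet its price remains $2/m$.

A limit on money at risk is $K(u)=\{x:x([m])=0,\ x_j\ge-y\text{ for all }j\}$. Take $m$ agents, and give agent $i$ the belief $(\mathbf 1_{\{1\}}+\mathbf 1_{\{i\}})/2$. The positions $y(m\mathbf 1_{\{i\}}-\mathbf 1_{[m]})$ sum to zero and satisfy (2). Every agent gives outcome 1 probability at least $1/2$, yet its price remains $1/m$.

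Both limits thus have distortion at least $m/2$.

## 4. A lower bound for all neutral structures

Define
$$D_m=\log_4m-\log_4\log_4m-2 .$$

**Theorem 1.** *Let $m\ge4^6$ and $n\ge m^3$. For every neutral participation structure, there are beliefs and a nonempty event $A$ such that $p^{(t)}=u$ for all $t$ and $\tilde f(A)\ge D_m\,u(A)$. In particular, the distortion is at least $D_m$.*

The proof is in Appendices B and C.

To see the idea, start with an agent who favors one outcome, and let the set of favored outcomes grow. Whenever new outcomes become important, the agent must buy enough of them to overcome an opposing minority. Because the agent trades optimally, these purchases require a larger short position in the outcomes that remain unfavored. This happens at each of about $\log m$ scales. However, any short position available to the agent is also available to the minority, which caps the total growth.

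The proof concerns only the first round. It therefore also applies to adaptive procedures that begin at $u$ with a symmetric limit and stop when a round leaves the prices unchanged, the stopping rule of the binary search in [2].

The event in Theorem 1 may have a small median belief, and the majority may be narrow. Neither feature is needed for a logarithmic gap.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is an $m_0$ with the following property. If $m\ge m_0$ and $n\ge m^3$, then for every neutral participation structure there are beliefs and an event $A$ such that $p^{(t)}=u$ for all $t$, more than $(1-\varepsilon)n$ agents have $f_i(A)\ge1-\varepsilon$, and*
$$u(A)\le\frac{2\ln^2(3/\varepsilon)}{\ln m}.$$

The proof is in Appendix D.

Without neutrality, we obtain a weaker conclusion. In the binary market, an underpriced contract always rises in price over a round, and the binary search in [2] relies on this. No limit, symmetric or not, preserves this property at high liquidity for any factor below $D_m$.

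**Proposition 2.** *Let $m\ge4^6$, $n\ge m^3$ and $D<D_m$. For every trading limit $K$, there are beliefs and an event $A$ with $\tilde f(A)>D\,u(A)$ such that, for all sufficiently large $b$, a round opened at $u$ closes with $p'(A)\le u(A)$.*

The proof is in Appendix E.

## 5. A matching participation structure

Regard vectors as random variables on $[m]$, so that $\mathbb E_p[x]=\sum_jp_jx_j$. For $s>0$, define the *account*
$$K_s(p)=\{x:\ \mathbb E_p[x]=0,\ \ x_j\ge-1\text{ for all }j,\ \ \mathbb E_p[x^2]\le s^2\}.$$
It contains the bets that are fair at $p$, risk at most one unit, and have standard deviation at most $s$.

A small $s$ forces an agent to spread the bet over the outcomes that look underpriced, but gives little influence to agents with concentrated beliefs. A large $s$ gives them influence, but lets them neglect all but their favorite outcomes. We therefore give each agent accounts at many scales. Set
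$$R=\log_4m+7,\qquad\sigma=1+\frac1R,\qquad L=\left\lfloor\frac{\ln(32m)}{2\ln\sigma}\right\rfloor,$$
$$s_\ell=\sigma^\ell\sqrt{R/2},\qquad W_\ell=(1+R^{-2})^{L-\ell}.$$
The accounts have weights $w_0=2W_0/R$ and $w_\ell=W_\ell/R^2$ for $1\le\ell\le L$. For an allowance $y>0$, the limit is
$$K(p)=\Big\{y\sum_{\ell=0}^Lw_\ell x^\ell:\ x^\ell\in K_{s_\ell}(p)\text{ for every }\ell\Big\}.\tag{3}$$
There are $O(\log^2m)$ accounts, and compliance with each can be checked with $O(m)$ arithmetic operations.

**Algorithm 1.** A market with tiered limits.

1. Choose $b$ and $y$ so that $\delta:=ny/b\le1/(128R^2m)$. Set $\kappa=\delta/(8R)$ and $p^{(0)}=u$.
2. In round $t=1,2,\dots$, open at $p^{(t-1)}$ and let the agents trade under the limit $K(p^{(t-1)})$ in (3).
3. If the round closes at $p'$, post $p^{(t)}=(1-\kappa)p'+\kappa u$.

**Theorem 3.** *For all $m\ge2$, $n\ge1$ and all beliefs, the neutral structure in Algorithm 1 has the following properties.*

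*(i) If a round opens at $p$ and $\tilde f(A)\ge(\log_4m+11)\,p(A)$, then the price of $A$ is at least $e^{\delta/(2R)}p(A)$ both at the close and after the reset.*

*(ii) The prices $p^{(t)}$ are $(\log_4m+12)$-representative for every $t\ge T:=\lceil2R\ln m/\delta\rceil$.*

The proof is in Appendix F.

Theorems 1 and 3 place the optimal distortion of neutral structures between $D_m$ and $\log_4m+12$ whenever $m\ge4^6$ and $n\ge m^3$. Part (i) shows that Proposition 2 is also tight up to an additive $O(\log\log m)$.

With the largest permitted $\delta$, the market needs $T=O(m\log^4m)$ rounds, regardless of $n$. The guarantee then holds for all $2^m$ events at once and in every later round. We do not claim that the prices converge to a point.

## 6. The market maker's loss

Starting from uniform prices, LMSR loses at most $b\ln m$ [1]. Resets invalidate this bound, but ours are small enough that their total cost is modest.

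**Proposition 3.** *If Algorithm 1 stops after the $T$ rounds of Theorem 3, the market maker loses at most $2b\ln m$, whichever outcome occurs.*

The proof is in Appendix G.

## 7. Conclusion

We determined how far Carvalho's median guarantee extends to markets with $m$ outcomes. For neutral structures and large populations of myopic, risk-neutral agents, the best achievable distortion is $(1+o(1))\log_4m$. Since the average belief is always 2-representative, the growth in $m$ comes from forming prices through trading limits.

Our construction uses price-dependent limits and resets, and it would be useful to know the optimal distortion without them. Another open question is whether the true second-order term is bounded or of order $\log\log m$. Finally, Theorem 1 does not cover trading fees, risk-averse agents, or operators who keep changing the limit after prices have stopped moving.

## Appendix A. Proof of Proposition 1

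The function $\sum_if_i\cdot x_i-C(p,\sum_ix_i)$ attains a maximum on $K^n$. Its gradient in $x_i$ is $f_i-p'$, so a maximizer satisfies (2).

Take two solutions, with total purchases $X,X''$ and closing prices $p',p''$. Comparing each agent's two positions in (2) and summing gives $(p'-p'')\cdot(X-X'')\le0$. By (1), $X_j-X''_j=b\ln(p'_j/p''_j)+c$ for a constant $c$. Hence $\sum_j(p'_j-p''_j)\ln(p'_j/p''_j)\le0$, which forces $p'=p''$. □

## Appendix B. Two lemmas on symmetric limits

In a neutral structure, the reset fixes $u$ and $K=K(u)$ is invariant under permutations. By Proposition 1, prices stay at $u$ forever if some solution of (2) in the first round has $p'=u$.

Subtracting from each bundle its average entry affects neither prices nor (2). We thus assume that $x([m])=0$ for all $x\in K$. If $K=\{0\}$, prices never move, and the results of Section 4 follow by making everyone certain of outcome 1. So assume $K\ne\{0\}$.

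Let $H(v)=\max_{x\in K}v\cdot x$, and call a maximizer *optimal for $v$*. The function $H$ is convex, and its subgradients at $v$ are the bundles optimal for $v$. At $p'=u$, condition (2) says that $x_i$ is optimal for $f_i$. For $0\le k<m$, define
$$\lambda(k)=H(\mathbf 1_{[k]}),\qquad\mu(k)=\frac{\lambda(k)}{m-k}.$$
We have $\mu(0)=0$. For $k\ge1$ we have $\mu(k)>0$, because the $k$ largest entries of a nonzero vector with sum zero have a positive sum.

Fix $\alpha$ with $1/(4m)<\alpha\le1/2$, and define $\rho>0$ by
$$\frac{\rho}{1+\rho}=\alpha-\frac1{4m}.$$

**Lemma 1.** *Let $n\ge m^3$, let $|A|=q$ with $0<q<m$, and let $v\ge0$ be nonzero. Suppose that some $x$ optimal for $v$ satisfies*
$$x(A)\le\rho\,\lambda(m-q).\tag{4}$$
*Then there are beliefs for which a round opened at $u$ closes at $u$, and more than $(1-\alpha)n$ agents have $f_i(A)\ge v(A)/v([m])$.*

*Proof.* We first arrange that $x(A)\ge0$. Suppose $x(A)<0$. The convex function $s\mapsto H(v+s\mathbf 1_A)$ then has a negative subgradient at $0$. It tends to infinity as $s\to\infty$, since $\lambda(q)>0$. It therefore has a global minimizer $s^*\ge0$, where $0$ is a subgradient. So some bundle optimal for $v+s^*\mathbf 1_A$ has sum zero on $A$. Replace $v$ and $x$ by this vector and this bundle. The ratio $v(A)/v([m])$ does not decrease.

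Let $n_1$ be the smallest multiple of $q(m-q)$ exceeding $(1-\alpha)n$, and let $n_0=n-n_1$. Then
$$n_0\ge\alpha n-\frac{m^2}4\ge\Big(\alpha-\frac1{4m}\Big)n,$$
so $n_0\ge\rho n_1$.

Let $\pi$ be a permutation with one cycle on $A$ and one on $A^c$. Give agent $i\le n_1$ the belief $\pi^iv/v([m])$ and the optimal position $\pi^ix$. These positions sum to $n_1x(A)\,d$, where
$$d=\frac{\mathbf 1_A}{q}-\frac{\mathbf 1_{A^c}}{m-q}.$$
Averaging a bundle optimal for $\mathbf 1_{A^c}$ over the powers of $\pi$ shows that $-\lambda(m-q)\,d\in K$. By (4), $0\le(n_1/n_0)x(A)\le\lambda(m-q)$. Convexity then gives $-(n_1/n_0)x(A)\,d\in K$.

Give the other $n_0$ agents this position and the belief $u$, for which every position is optimal. All positions now sum to zero, and (2) holds with $p'=u$. □

**Lemma 2.** *Let $0\le k<l<m$, $J=[l]\setminus[k]$ and $v_t=\mathbf 1_{[k]}+t\mathbf 1_J$. For $t\in(0,1]$ there are bundles $x^t$ optimal for $v_t$ and numbers $\gamma(t)\ge0$ such that*
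$$x^t(A)\le\gamma(t)-|A|\,\mu(k)\qquad\text{whenever }J\subseteq A\subseteq[m]\setminus[k],\tag{5}$$
$$\int_0^1\gamma(t)\,dt=(m-l)\big(\mu(l)-\mu(k)\big).\tag{6}$$
*In particular, $\mu$ is nondecreasing.*

*Proof.* By averaging over permutations, choose $x^0$ optimal for $\mathbf 1_{[k]}$ and constant outside $[k]$. That constant is $-\mu(k)$. Likewise, choose $x^t$ optimal for $v_t$ and equal to a constant $-z_t$ outside $[l]$. Set
$$\gamma(t)=x^t(J)-x^0(J)=x^t(J)+|J|\mu(k).$$
The optimality of $x^t$ and of $x^0$ gives
$$t\gamma(t)\ge x^0([k])-x^t([k])\ge0.$$
Thus $\gamma(t)\ge0$. Since $\gamma(t)\ge t\gamma(t)$, we also get $x^t([l])\ge x^0([l])$. Both bundles sum to zero, so $z_t\ge\mu(k)$. Now (5) follows from $x^t(A)=x^t(J)-(|A|-|J|)z_t$.

Finally, $x^t(J)$ is a subgradient of the convex function $t\mapsto H(v_t)$, so its integral over $[0,1]$ is $\lambda(l)-\lambda(k)$. Adding $(l-k)\mu(k)$ gives (6). □

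We use the two lemmas together as follows. Since $\lambda(m-q)=q\mu(m-q)$, if $x^t$ violates (4) for a set $A$ of size $q$ as in (5), then
$$\gamma(t)>q\big(\mu(k)+\rho\,\mu(m-q)\big).\tag{7}$$

## Appendix C. Proof of Theorem 1

Take $\alpha=1/2$ and $D=D_m$. As $m\ge4^6$, we have $2\le D\le\log_4m$. By Lemma 1, it suffices to prove the following.

**Claim.** *There are a nonzero $v\ge0$, a bundle $x$ optimal for $v$, and a nonempty proper event $A$ that satisfy (4) and $v(A)/v([m])\ge D\,u(A)$.*

Suppose not. Let $N=\lfloor m/D\rfloor\le m/2$, and let $a_k=\mu(k)+\rho\mu(N)>0$.

Fix $0\le k<N$ and apply Lemma 2 with $l=k+1$. For $t\in(0,1]$, put
$$q=\left\lfloor\frac{mt}{(k+1)D}\right\rfloor\le N.$$
If $q\ge1$, the event $A=\{k+1,\dots,k+q\}$ satisfies
$$\frac{v_t(A)}{v_t([m])}=\frac t{k+t}\ge\frac t{k+1}\ge D\,u(A).$$
So (4) must fail. By (7) and $m-q\ge N$, we obtain $\gamma(t)\ge qa_k$. This inequality also holds when $q=0$. Integrating it and using (6),
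$$m(a_{k+1}-a_k)\ge\Big(\frac m{2(k+1)D}-1\Big)a_k .$$
Hence $a_{k+1}/a_k\ge1+c_k$, where $c_k=\frac1{2(k+1)D}-\frac1m$.

Since $(k+1)D\le m$, we have $|c_k|\le\frac1{2(k+1)D}\le\frac14$, and so $\ln(1+c_k)\ge c_k-c_k^2$. Sum over $k$, using $\sum_{k=1}^N1/k\ge\ln(m/D)$ and $\sum_{k\ge1}1/k^2<2$. This gives
$$\ln\frac{a_N}{a_0}\ge\frac{\ln(m/D)}{2D}-\frac1D-\frac1{2D^2}.$$
On the other hand,
$$\ln\frac{a_N}{a_0}=\ln\frac{1+\rho}{\rho}=\ln\frac2{1-1/(2m)}\le\ln2+\frac1m.$$
Multiplying by $2D$, we get
$$D\ln4\ge\ln\frac mD-2-\frac1D-\frac{2D}m\ge\ln\frac mD-2.6.$$
As $2.6<2\ln4$ and $D\le\log_4m$, it follows that $D>\log_4m-\log_4\log_4m-2=D$, a contradiction. □

## Appendix D. Proof of Theorem 2

Take $\alpha=\varepsilon$, and set
$$B=\lceil2/\varepsilon\rceil\le3/\varepsilon,\qquad q=\left\lfloor\frac{2m\ln^2(3/\varepsilon)}{\ln m}\right\rfloor,\qquad N=\lfloor\log_Bq\rfloor.$$
Let $m$ be large enough that $1\le q\le m/2$ and $1/(4m)\le\varepsilon/2$. Put $a_s=\mu(B^s)+\rho\mu(q)$ for $0\le s\le N$.

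For $s<N$, apply Lemma 2 with $k=B^s$ and $l=B^{s+1}$, and let $A=\{k+1,\dots,k+q\}\supseteq J$. For $t\in[1/2,1]$,
$$\frac{v_t(A)}{v_t([m])}\ge\frac{B-1}{B+1}\ge1-\varepsilon.$$
If $x^t$ satisfies (4) for some such $s$ and $t$, then Lemma 1 proves the theorem.

Otherwise, (7) gives $\gamma(t)\ge qa_s$ on $[1/2,1]$, and (6) gives $a_{s+1}\ge(1+q/(2m))a_s$. Since $a_N/a_0\le(1+\rho)/\rho\le2/\varepsilon$, we obtain
$$N\ln\Big(1+\frac q{2m}\Big)\le\ln\frac2\varepsilon.$$
The left side depends only on $m$ and $\varepsilon$. As $m\to\infty$, it tends to $\ln^2(3/\varepsilon)/\ln B\ge\ln(3/\varepsilon)$. The inequality therefore fails for all $m\ge m_0(\varepsilon)$. □

## Appendix E. Proof of Proposition 2

As in Appendix B, assume that the bundles in $K$ sum to zero and that $K\ne\{0\}$. The Minkowski average $\bar K=\frac1{m!}\sum_\pi\pi K$ is a nonzero symmetric limit. Apply the Claim in Appendix C to $\bar K$ to obtain $v$, $x$ and $A$, and let $\lambda$ refer to $\bar K$.

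Let $v'=v+s\mathbf 1_{A^c}$, with $s>0$ so small that $v'(A)/v'([m])>D\,u(A)$. If $x'\in\bar K$ is optimal for $v'$, adding the optimality inequalities for $x$ and $x'$ gives $x'(A^c)\ge x(A^c)$. Hence $x'(A)\le\rho\lambda(m-|A|)$.

Let $\beta_\pi$ be the largest value of $z(A)$ among the maximizers of $v'\cdot z$ over $\pi K$, and let $\lambda_\pi=\max_{z\in\pi K}z(A^c)$. The average of one maximizer from each $\pi K$ is a maximizer over $\bar K$. So the average of the $\beta_\pi$ is at most $\rho\lambda(m-|A|)$, while the average of the $\lambda_\pi$ is $\lambda(m-|A|)>0$.

Put $n_1=\lfloor n/2\rfloor+1$ and $n_0=n-n_1$. Then $n_0/n>1/2-1/(4m)$, so $n_0>\rho n_1$. Therefore $n_1\beta_\pi<n_0\lambda_\pi$ for some $\pi$. After relabeling $v'$ and $A$, we may take $\pi$ to be the identity. Give $n_1$ agents the belief proportional to $v'$, and give the others the uniform belief on $A^c$. Then $\tilde f(A)>D\,u(A)$.

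Consider solutions of (2) along any sequence $b\to\infty$, and pass to a subsequence on which all positions converge. Since $K$ is bounded, $p'\to u$, so agent $i$'s limiting position maximizes $f_i\cdot z$ over $K$. The limiting total $X$ thus has $X(A)\le n_1\beta_\pi-n_0\lambda_\pi<0$. By (1),
$$b\ln\frac{p'(A)}{u(A)}\to\frac{X(A)}{|A|}<0.$$
As the sequence was arbitrary, $p'(A)<u(A)$ for all sufficiently large $b$. □

## Appendix F. Proof of Theorem 3

**Step 1. The weights.** Since $w_\ell=W_{\ell-1}-W_\ell$ for $\ell\ge1$ and $W_L=1$, we have
$$\sum_{k>\ell}w_k=W_\ell-1\qquad(0\le\ell\le L).\tag{8}$$
From $\ln\sigma\ge1/(R+1)$, we get $L\le\frac12(R+1)\ln(32m)$. Therefore
$$\ln\Big(1+\sum_{\ell=0}^Lw_\ell\Big)=\ln\Big(W_0\Big(1+\frac2R\Big)\Big)\le\frac L{R^2}+\frac2R\le\frac{\frac12\ln(32m)+2}{R-1}\le\ln2.$$
The last inequality holds because $\log_4m+2.5+2/\ln2<R-1$. So $\sum_\ell w_\ell\le1$, and every entry of every bundle in $K(p)$ is at least $-y$.

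**Step 2. One agent's demand.** Let $\phi=1/(16Rm)$, suppose that $\min_jp_j\ge\phi$, and write $\mathbb E=\mathbb E_p$. Let $r\ge0$ have $\mathbb E[r]=1$, and let $x$ maximize $\mathbb E[rx]$ over $K(p)$. We show that, for every nonempty event $A$,
$$\mathbb E[r\mid A]\ge R+3\quad\Longrightarrow\quad\mathbb E[x\mid A]\ge y\Big(1+\frac2R\Big).\tag{9}$$
Write $x=y\sum_\ell w_\ell x^\ell$ as in (3). Each $x^\ell$ must maximize $\mathbb E[rx^\ell]$ over its own account. Let $\chi=(\mathbb E[(r-1)^2])^{1/2}$. Then $\chi^2<\mathbb E[r^2]\le\max_jr_j\le1/\phi<s_{L+1}^2$, so there are two cases.

*Case 1. $s_\ell\le\chi<s_{\ell+1}$ for some $0\le\ell\le L$.* For $k\le\ell$, the vector $s_k(r-1)/\chi$ lies in $K_{s_k}(p)$, because $r\ge0$ and $s_k\le\chi$. By the Cauchy–Schwarz inequality, it is the unique maximizer in that account. The remaining accounts have entries at least $-1$. By (8), we thus have $x/y\ge c(r-1)-(W_\ell-1)$ entrywise, where
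$$c=\sum_{k\le\ell}\frac{w_ks_k}\chi\ge\frac{W_\ell}{\sigma^{\ell+1}}\Big(\frac\sigma R+\frac1{R^2}\sum_{k=1}^\ell\sigma^k\Big)=\frac{W_\ell}R.$$
If $\mathbb E[r\mid A]\ge R+3$, then
$$\mathbb E[x\mid A]/y\ge\frac{W_\ell(R+2)}R-W_\ell+1\ge1+\frac2R.$$

*Case 2. $\chi<s_0$.* The vector $\xi=x^0+1$ maximizes $\mathbb E[r\xi]$ subject to $\xi\ge0$, $\mathbb E[\xi]=1$ and $\mathbb E[\xi^2]\le1+s_0^2$. The constant vector 1 is strictly feasible. The Karush–Kuhn–Tucker conditions therefore give $a\ge0$ and $\tau\in\mathbb R$ such that
$$a\xi_j\ge r_j-\tau,\quad\text{with equality if }\xi_j>0.$$
Moreover, the quadratic constraint is tight if $a>0$. It follows that $a\xi=(r-\tau)_+$ and $a=\mathbb E[(r-\tau)_+]$.

If $\tau\le0$, then $a=1-\tau\ge1$ and $x^0=(r-1)/a$. This gives $\mathbb E[(x^0)^2]\le\chi^2<s_0^2$, contradicting tightness. So $\tau>0$ and $a\le1$.

The support of $\xi$ lies in $\{j:r_j\ge\tau\}$, which has probability at most $1/\tau$. By Cauchy–Schwarz, $1=\mathbb E[\xi]^2\le(1+s_0^2)/\tau$, so $\tau\le1+R/2$. Thus $x^0\ge a\xi-1\ge r-2-R/2$ entrywise. If $\mathbb E[r\mid A]\ge R+3$, then (8) yields
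$$\mathbb E[x\mid A]/y\ge\frac{2W_0}R\Big(\frac R2+1\Big)-W_0+1\ge1+\frac2R.$$
This proves (9).

**Step 3. One round.** Suppose that a round opens at $p$ with $\min_jp_j\ge\phi$, closes at $p'$, and is reset to $p^+$. Let $Z=\sum_ix_i/b$. Then $\mathbb E[Z]=0$ and $Z\ge-\delta$, so the positive and negative parts of $Z$ each have expectation at most $\delta$. With $\zeta=1/(8R)$, it follows that
$$|Z_j|\le\frac\delta\phi\le\zeta,\qquad\mathbb E[Z^2]\le2\delta\zeta=\frac\delta{4R},\qquad1\le\mathbb E[e^Z]\le1+\mathbb E[Z^2]\le e^{\delta/(4R)}.$$
In particular, $p'_j\le e^\zeta p_j$. Jensen's inequality and $1-\kappa\ge e^{-\delta/(4R)}$ give, for nonempty $A$,
$$p'(A)\ge p(A)\,e^{\mathbb E[Z\mid A]-\delta/(4R)},\qquad p^+(A)\ge p(A)\,e^{\mathbb E[Z\mid A]-\delta/(2R)}+\kappa\,u(A).\tag{10}$$
Since $Z\ge-\delta$, we always have
$$p^+(A)\ge e^{-2\delta}p(A)+\kappa\,u(A).\tag{11}$$
For a single outcome, this gives $p^+_j\ge(1-2\delta)\phi+\kappa/m=\phi$. By induction, every round opens with all prices at least $\phi$.

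For agent $i$, define $r_j=1+e^{-\zeta}(f_{ij}-p'_j)/p_j$. Then $\mathbb E[r]=1$ and $r_j\ge e^{-\zeta}f_{ij}/p_j\ge0$. For $z\in K(p)$ we have $(f_i-p')\cdot z=e^\zeta\,\mathbb E[rz]$. By (2), Step 2 therefore applies to $x_i$. If $f_i(A)\ge(R+4)p(A)$, then
$$\mathbb E[r\mid A]\ge(1-\zeta)(R+4)\ge R+3.$$
When $\tilde f(A)\ge(R+4)p(A)$, this holds for at least half of the agents. Applying (9) to them and Step 1 to the others,
$$\mathbb E[Z\mid A]\ge\frac yb\Big(\frac n2\Big(1+\frac2R\Big)-\frac n2\Big)=\frac\delta R.$$
Together with (10), this proves part (i).

**Step 4. Many rounds.** Fix a nonempty $A$, and let $\theta=\tilde f(A)/(R+4)<1$. The price of $A$ is initially at least $1/m$. It grows by a factor of at least $e^{\delta/(2R)}$ in each round that opens with $p(A)\le\theta$. Hence it exceeds $\theta$ at some time $t\le T$.

From then on it never falls below $e^{-2\delta}\theta$. Indeed, (11) covers the rounds that open above $\theta$, and part (i) covers the others. Since $e^{-2\delta}(R+5)\ge R+4$, we conclude that $\tilde f(A)\le(R+5)\,p^{(t)}(A)$ for all $t\ge T$. This proves part (ii). □

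## Appendix G. Proof of Proposition 3

Suppose that outcome $j$ occurs. If round $t$ has total purchase $X$ and closes at $p'$, then by (1) the loss from that round is
$$X_j-C(p^{(t-1)},X)=b\ln\frac{p'_j}{p^{(t-1)}_j}\le b\ln\frac{p^{(t)}_j}{p^{(t-1)}_j}+\frac{b\delta}{4R}.$$
Summing over the $T$ rounds bounds the loss by
$$b\ln m+\frac{b\delta T}{4R}\le\frac32\,b\ln m+\frac{b\delta}{4R}\le2b\ln m.\qquad\square$$
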